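\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{float}
\usepackage{amsmath,amssymb,amsthm}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\tail}{\overline{\mathbb{P}}_P}

\begin{document}

\begin{center}
{\Large \textbf{A Short Proof of Unbiasedness and Finite Variance for a Log-Likelihood Gradient Estimator in Inverse Problems}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the estimator of Jasra, Law and Lu for the gradient of the log-likelihood of a Bayesian inverse problem. It randomizes both the discretization level and the sample size of a multilevel sequential Monte Carlo sampler. Their main theorem, that the estimator is unbiased with finite variance, was derived from time-uniform error bounds and bias bounds for particle systems. We give a short proof which uses no external result beyond elementary integration theory. A single inequality for the reweighting step controls both the particle error and the multilevel increments. The proof covers the original choices of tuning parameters, and shows that the mixing assumption on the Markov kernels can be removed.

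\vspace{5pt}
\noindent\textbf{Key Words}: Inverse Problems; Unbiased Estimation; Multilevel Sequential Monte Carlo.
\end{abstract}

\section{Introduction}

In a Bayesian inverse problem, data $y$ depend on an unknown $u$ through a differential equation, and the model often contains a further parameter $\theta$. To fit $\theta$ by a stochastic gradient method, one would like unbiased estimates of $\nabla_\theta\log p(y|\theta)$. This gradient is a posterior expectation, and its usual Monte Carlo approximations are biased for two reasons: the equation is discretized, and the discretized posterior is approximated with finitely many samples.

Jasra, Law and Lu \cite{jll} remove both biases. Following \cite{ubpf}, they apply the randomization of \cite{mcl,rhee} twice to the multilevel sequential Monte Carlo (MLSMC) sampler of \cite{beskos}. Their main result \cite[Theorem 4.1]{jll} says that the randomizations can be chosen to make the estimator unbiased with finite variance. Its proof starts from a time-uniform $L_2$ bound for Feynman--Kac particle systems \cite[Theorem 7.4.4]{delm} and an $\mathcal{O}(N^{-1})$ bound on the bias from \cite{beskos}, both under a strong mixing condition. These are transferred to pooled particle systems as in \cite{ubpf}, and then to multilevel increments by two further lemmas. General debiasing theorems \cite{rhee,vihola} finish the argument. Later work has treated other estimators, based on coupled Markov chains \cite{heng} or on ratios of unnormalized estimates \cite{liang}; see \cite{survey} for an overview. We know of no other proof for the estimator of \cite{jll}.

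This article proves the theorem from first principles. Three observations make the proof short.
\begin{enumerate}
\item No stability theory is needed. Reweighting at level $l$ multiplies the particle error by at most $1+2\delta_l$, where $\delta_l$ is the distance of the normalized weight from $1$. The $\delta_l$ are summable, so the error grows at most linearly in $l$ for any invariant kernels. The geometric decay of the increments absorbs this growth.
\item The increments need no separate analysis. The inequality which gives the factor $1+2\delta_l$ also bounds their error, on changing the test functions.
\item No bias bound is needed. When the sample sizes double, the triangle inequality already gives the Monte Carlo rate for the pooled particle system.
\end{enumerate}

The individual tools are classical. Our distance between random measures and the one-step recursion are those of the elementary convergence proof for particle filters; see \cite[Section 1.1]{rvh} and \cite[Chapter 4]{lsz}. There each reweighting costs a factor of at least $2$, even for constant weights, and the resulting exponential growth is too fast to give the theorem for every discretization rate. Writing the error of a self-normalized estimate without a random denominator is also standard \cite{apss,crisan}; our modification is to center the weight at $1$ and to allow a second test function. Sums of the $\delta_l$ are used to control MLSMC semigroups, under a mixing condition, in \cite[Appendix B]{djlz}. The double sum in our last step is the usual second moment bound for a randomly truncated series, as in \cite{sergios} and \cite{jll}. What is new here is that these tools suffice for the whole theorem.

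Section \ref{sec:problem} fixes the setting and Section \ref{sec:method} recalls the estimator. Section \ref{sec:theory} contains the theorem and its proof, which uses two lemmas proved in Appendix \ref{app:proofs}.

\section{Problem Setting}\label{sec:problem}

\subsection{Generic Problem}

Let $du$ be a $\sigma$-finite measure on a measurable space $(\sX,\mathcal{X})$. We write $\mu(f)=\int f\,d\mu$ for a measure $\mu$, and $Mf(u)=\int f(u')M(u,du')$ for a Markov kernel $M$. The bounded measurable real functions on $\sX$ form the space $\mathcal{B}_b(\sX)$, with supremum norm $\|\cdot\|_\infty$. For a real random variable $Y$, put $\|Y\|_2=\bbE[Y^2]^{1/2}$.

The posterior is $\eta_\theta(du)\propto\gamma_\theta(u)du$, where $\theta\in\Theta\subseteq\mathbb{R}^{d_\theta}$. The gradient to be estimated is $\eta_\theta(\varphi_\theta)$, with $\varphi_\theta=\nabla_\theta\log\gamma_\theta$. For each $l\in\bbN_0$ we are given a positive integrable approximation $\gamma_\theta^l$ of $\gamma_\theta$, at resolution $h_l=2^{-l}$. Set
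$$
Z_\theta^l=\int_\sX\gamma_\theta^l(u)du,\qquad
\eta_\theta^l(du)=\frac{\gamma_\theta^l(u)du}{Z_\theta^l},\qquad
\varphi_\theta^l=\nabla_\theta\log\gamma_\theta^l .
$$
From now on $\theta$ is fixed and omitted from the notation. As in \cite[Section 2.1]{jll}, it is part of the setting that
\begin{equation}\label{eq:limit}
\lim_{l\to\infty}\eta^l(\varphi^l)=\eta(\varphi).
\end{equation}
Equivalently, $\eta(\varphi)=\sum_{l\geq0}\Delta^l$, where
$$
\Delta^0=\eta^0(\varphi^0),\qquad
\Delta^l=\eta^l(\varphi^l)-\eta^{l-1}(\varphi^{l-1}),\quad l\in\bbN .
$$

\subsection{Example of Problem}

In the motivating example of \cite{jll}, $u\in[-1,1]^k$ parametrizes the coefficient of an elliptic equation. The vector $\mathcal{G}^l(u)\in\mathbb{R}^m$ collects observations of the finite element solution with mesh width $h_l$, the parameter $\theta$ is the precision of the noise, and
$$
\gamma^l(u)=\theta^{m/2}\exp\Big(-\frac{\theta}{2}\|\mathcal{G}^l(u)-y\|^2\Big).
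$$
Here and below $\|\cdot\|$ is the Euclidean norm. Our argument makes no use of this special form.

\section{Methodology for Unbiased Estimation}\label{sec:method}

\subsection{The MLSMC Sampler}

For $l\in\bbN$, define the weight, its normalized version, and the deviation of the latter from $1$:
$$
G^{l-1}=\frac{\gamma^l}{\gamma^{l-1}},\qquad
g^l=G^{l-1}\frac{Z^{l-1}}{Z^l},\qquad
\delta_l=\|g^l-1\|_\infty .
$$
By construction,
\begin{equation}\label{eq:density}
\eta^{l-1}(g^lf)=\eta^l(f)\quad\text{for }f\in\mathcal{B}_b(\sX),\qquad \eta^{l-1}(g^l)=1 .
\end{equation}
Reweighting a probability measure $\mu$ gives the probability measure
$$
\Psi^l(\mu)(f)=\frac{\mu(G^{l-1}f)}{\mu(G^{l-1})}=\frac{\mu(g^lf)}{\mu(g^l)} .
$$
Let $M^l$ be a Markov kernel which leaves $\eta^l$ invariant. Algorithm \ref{alg:mlsmc} is the sampler of \cite{beskos}, in the form used in \cite{jll}.

\begin{algorithm}[H]
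Write $\eta^{l,N}$ for the empirical measure of $U_l^1,\dots,U_l^N$.
\begin{enumerate}
\item Draw $U_0^1,\dots,U_0^N$ independently from $\eta^0$.
\item For $l=1,2,\dots$: given the earlier levels, draw $U_l^1,\dots,U_l^N$ independently from the law $f\mapsto\Psi^l(\eta^{l-1,N})(M^lf)$.
\end{enumerate}
\caption{MLSMC with $N$ particles.}
\label{alg:mlsmc}
\end{algorithm}

\subsection{The Estimator of \cite{jll}}

Take integers $0=N_{-1}<N_0<N_1<\cdots$ and put $n_q=N_q-N_{q-1}$. For each $q\in\bbN_0$, make an independent run of Algorithm \ref{alg:mlsmc} with $n_q$ particles, and call its empirical measures $\eta_q^{l,n_q}$. Pooling the runs $0,\dots,p$ gives
\begin{equation}\label{eq:pool}
\eta^{l,N_{0:p}}=\sum_{q=0}^p\frac{n_q}{N_p}\,\eta_q^{l,n_q}.
\end{equation}
For $p\in\bbN_0$, the increment $\Delta^l$ is approximated by
$$
\xi^{0,p}=\eta^{0,N_{0:p}}(\varphi^0),\qquad
\xi^{l,p}=\Psi^l(\eta^{l-1,N_{0:p}})(\varphi^l)-\eta^{l-1,N_{0:p}}(\varphi^{l-1}),\quad l\in\bbN .
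$$
Set $\xi^{l,-1}=0$ and $\Xi^{l,p}=\xi^{l,p}-\xi^{l,p-1}$.

Let $\bbP_L$ and $\bbP_P$ be positive probability mass functions on $\bbN_0$, and put $\tail(p)=\sum_{q\geq p}\bbP_P(q)$. Draw $L\sim\bbP_L$ and $P\sim\bbP_P$, independently of each other and of the runs. Define
\begin{equation}\label{eq:est}
\Xi^l=\sum_{p=0}^P\frac{\Xi^{l,p}}{\tail(p)},\qquad
Y=\frac{\Xi^L}{\bbP_L(L)} .
\end{equation}
The estimator $\widehat{\eta(\varphi)}$ of \cite[Algorithm 3]{jll} is the average of a fixed number of independent copies of $Y$. To compute $Y$ one simulates only the runs $0,\dots,P$, up to level $\max\{L-1,0\}$.

\section{Theoretical Results}\label{sec:theory}

We have to establish the two properties
\begin{equation}\label{eq:goal}
\bbE[\Xi^l]=\Delta^l\quad\text{for all }l\in\bbN_0,\qquad\qquad
\sum_{l\geq0}\frac{\bbE[\|\Xi^l\|^2]}{\bbP_L(l)}<\infty ,
\end{equation}
which are equations (6)--(8) of \cite{jll}, and to deduce that $Y$ has mean $\eta(\varphi)$ and finite variance. Each of these claims can be checked one coordinate at a time, so we take the $\varphi^l$ to be real-valued. The hypotheses, imposed on each coordinate, are as follows.

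\begin{itemize}
\item[(\textbf{H1})] $\sup_{l\geq0}\|\varphi^l\|_\infty<\infty$.
\item[(\textbf{H2})] There are $\beta>0$ and $C<\infty$ such that $\|\varphi^l-\varphi^{l-1}\|_\infty^2+\delta_l^2\leq Ch_l^\beta$ for all $l\in\bbN$.
\item[(\textbf{H3})] The number $\rho\in[0,1)$ satisfies $M^l(u,A)\geq\rho M^l(v,A)$ for all $l\in\bbN$, $u,v\in\sX$ and $A\in\mathcal{X}$.
\end{itemize}

Hypothesis (H1) is (A4) of \cite{jll}. Hypothesis (H2) is the standing rate assumption of that paper, made in the text before its Proposition 4.2 and used in the proof of its Theorem 4.1. With $\rho>0$, (H3) is the mixing condition (A3) of \cite{jll}. We also allow $\rho=0$, in which case (H3) holds for all kernels. Assumption (A2) of \cite{jll} is not used.

The value of $\rho$ enters only through the nondecreasing sequence
$$
\kappa_l=\sum_{j=0}^l(1-\rho)^j .
$$
Always $\kappa_l\leq l+1$, and $\kappa_l\leq1/\rho$ if $\rho>0$. The error of a random probability measure $\mu$, as an approximation of a probability measure $\pi$, is measured by
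$$
d(\mu,\pi)=\sup\big\{\|\mu(f)-\pi(f)\|_2:\ f\in\mathcal{B}_b(\sX),\ \|f\|_\infty\leq1\big\}.
$$
Below, $C$ stands for various finite constants independent of $l$ and $p$.

\begin{prop}\label{prop:main}
Assume (H1--3) and let $N_p=N_02^p$ for $p\in\bbN_0$. Then, for all $l\geq0$ and $p\geq-1$,
$$
\|\xi^{l,p}-\Delta^l\|_2\leq C\kappa_lh_l^{\beta/2}\,2^{-p/2}.
$$
\end{prop}

\begin{proof}
Let $p\geq0$. Apply Minkowski's inequality to \eqref{eq:pool}, and Lemma \ref{lem:particle} to each run. Since $n_q\leq N_02^q$,
\begin{equation}\label{eq:poolbound}
d(\eta^{l,N_{0:p}},\eta^l)\leq\frac{C\kappa_l}{N_p}\sum_{q=0}^p\sqrt{n_q}\leq C\kappa_l2^{-p/2}.
\end{equation}
As $\varphi^0$ is bounded, this settles $l=0$. For $l\geq1$, Lemma \ref{lem:reweight} with $(f,f')=(\varphi^l,\varphi^{l-1})$ gives
$$
\|\xi^{l,p}-\Delta^l\|_2\leq
\big(\|\varphi^l-\varphi^{l-1}\|_\infty+2\delta_l\|\varphi^l\|_\infty\big)\,
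d(\eta^{l-1,N_{0:p}},\eta^{l-1}).
$$
The bracket is at most $Ch_l^{\beta/2}$ by (H1--2), and \eqref{eq:poolbound} bounds the other factor.

For $p=-1$ we need $|\Delta^l|\leq Ch_l^{\beta/2}$. This is clear for $l=0$. For $l\geq1$, \eqref{eq:density} gives $\Delta^l=\eta^{l-1}\big(\varphi^l-\varphi^{l-1}+(g^l-1)\varphi^l\big)$, so $|\Delta^l|$ is at most the same bracket.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (H1--3), let $N_p=N_02^p$ for $p\in\bbN_0$, and suppose that
\begin{equation}\label{eq:choice}
\sum_{p\geq0}\frac{2^{-p}}{\tail(p)}<\infty,\qquad\qquad
\sum_{l\geq0}\frac{\kappa_l^2h_l^\beta}{\bbP_L(l)}<\infty .
\end{equation}
Then \eqref{eq:goal} holds, and $\widehat{\eta(\varphi)}$ has mean $\eta(\varphi)$ and finite variance. For every $\rho\in[0,1)$ and $\alpha\in(0,1)$, the conditions \eqref{eq:choice} are met by
\begin{equation}\label{eq:explicit}
\bbP_P(p)\propto2^{-p}(p+1)\big(\log_2(p+2)\big)^2,\qquad
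\bbP_L(l)\propto h_l^{\alpha\beta}.
\end{equation}
\end{theorem}

\begin{proof}
Proposition \ref{prop:main}, at $p$ and at $p-1$, gives
\begin{equation}\label{eq:diff}
\|\Xi^{l,p}\|_2\leq C\kappa_lh_l^{\beta/2}2^{-p/2},\qquad l,p\in\bbN_0 .
\end{equation}
Write $\Xi^l=\sum_{p\geq0}W_p\Xi^{l,p}$, where $W_p=\mathbb{I}(P\geq p)/\tail(p)$. The $W_p$ are independent of the runs, with $\bbE[W_p]=1$ and $\bbE[W_pW_q]=1/\tail(p)$ for $p\leq q$.

By \eqref{eq:diff}, $\sum_p\bbE|W_p\Xi^{l,p}|<\infty$. We may therefore take expectations term by term, and Proposition \ref{prop:main} identifies the telescoping sum:
$$
\bbE[\Xi^l]=\sum_{p\geq0}\bbE[\Xi^{l,p}]=\lim_{p\to\infty}\bbE[\xi^{l,p}]=\Delta^l .
$$
Next, use Cauchy--Schwarz and \eqref{eq:diff}, and sum the geometric series in $q$:
$$
\bbE[(\Xi^l)^2]
\leq2\sum_{0\leq p\leq q}\frac{\|\Xi^{l,p}\|_2\|\Xi^{l,q}\|_2}{\tail(p)}
\leq C\kappa_l^2h_l^\beta\sum_{p\geq0}\frac{2^{-p}}{\tail(p)} .
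$$
With \eqref{eq:choice}, this proves \eqref{eq:goal}. Conditioning on $L$ gives $\bbE[Y^2]=\sum_l\bbE[(\Xi^l)^2]/\bbP_L(l)<\infty$. In particular $Y$ is integrable, and so by \eqref{eq:limit}
$$
\bbE[Y]=\sum_{l\geq0}\bbE[Y\,\mathbb{I}(L=l)]=\sum_{l\geq0}\Delta^l=\eta(\varphi).
$$
An average of independent copies of $Y$ inherits both properties.

Finally, consider \eqref{eq:explicit}. As $\tail\geq\bbP_P$ and $\kappa_l\leq l+1$, the two sums in \eqref{eq:choice} are at most constant multiples of the convergent series
$$
\sum_{p\geq0}\frac{1}{(p+1)(\log_2(p+2))^2}
\qquad\text{and}\qquad
\sum_{l\geq0}(l+1)^22^{-(1-\alpha)\beta l},
$$
so \eqref{eq:choice} holds.
\end{proof}

Theorem \ref{thm:main} contains \cite[Theorem 4.1]{jll}; indeed \eqref{eq:explicit}, with $N_0=1$, is the choice made in the original proof. When $\rho>0$ the $\kappa_l$ are bounded, and we also recover the original rate $\bbE[\|\Xi^l\|^2]\leq Ch_l^\beta$. Hence the choice $\bbP_L(l)\propto2^{-l}(l+1)(\log_2(l+2))^2$, used for $\beta=1$ in the cost discussion of \cite{jll}, is covered too. We claim no gain in cost: the first condition in \eqref{eq:choice} forces $2^p\tail(p)\to\infty$, so that $\bbE[N_P]=\infty$, as for the choices in \cite{jll}. The auxiliary bound \cite[Proposition 4.1]{jll} allows arbitrary increasing $N_p$; the theorem does not need that generality and we have not reproved it.

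\begin{rem}
The case $\rho=0$ matters in practice. Let $M^l$ be a Metropolis--Hastings kernel on $[-1,1]^k$ whose proposal has a Lebesgue density, and suppose that it rejects with positive probability at some $v$. Then $M^l(u,\{v\})=0<M^l(v,\{v\})$ for $u\neq v$, so (H3) fails for every $\rho>0$. Theorem \ref{thm:main} still applies.
\end{rem}

\begin{rem}
The displayed statement of \cite[Theorem 4.1]{jll} lists only (A2--4), but the standing assumption (H2) cannot simply be omitted from it. Let $\sX$ be a single point, $\gamma_\theta=1$ and $\gamma_\theta^l=e^{\theta a_l}$, with $a_l=(-1)^l/(l+1)$. Then (A2--4) and \eqref{eq:limit} hold. However, $\Xi^l=a_l-a_{l-1}$ for $l\geq1$, so $\bbE|Y|\geq\sum_{l\geq1}|a_l-a_{l-1}|=\infty$ for every choice of $\bbP_L$, $\bbP_P$ and $(N_p)$.
\end{rem}

\appendix

\section{Proofs}\label{app:proofs}

The first lemma is used twice. With $f'=0$ it carries the particle error from one level to the next. With $f'$ close to $f$ it bounds the error of a multilevel increment.

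\begin{lem}\label{lem:reweight}
Let $l\in\bbN$ with $\delta_l<\infty$. For every random probability measure $\mu$ and all $f,f'\in\mathcal{B}_b(\sX)$,
$$
\big\|[\Psi^l(\mu)-\eta^l](f)-[\mu-\eta^{l-1}](f')\big\|_2
\leq\big(\|f-f'\|_\infty+2\delta_l\|f\|_\infty\big)\,d(\mu,\eta^{l-1}).
$$
\end{lem}

\begin{proof}
Put $\nu=\mu-\eta^{l-1}$, $w=g^l-1$ and $r=\Psi^l(\mu)(f)$. By \eqref{eq:density},
$$
\nu(g^lf)=r\mu(g^l)-\eta^l(f),\qquad \nu(w)=\mu(g^l)-1 .
$$
Hence $r-\eta^l(f)=\nu(g^lf)-r\nu(w)$. Subtracting $\nu(f')$ gives
$$
r-\eta^l(f)-\nu(f')=\nu(f-f'+wf)-r\,\nu(w).
$$
The left side is the variable to be bounded. On the right, $|r|\leq\|f\|_\infty$ because $\Psi^l(\mu)$ is a probability measure. The functions $f-f'+wf$ and $w$ are deterministic, and are bounded by $\|f-f'\|_\infty+\delta_l\|f\|_\infty$ and $\delta_l$ respectively. Minkowski's inequality and the definition of $d$ give the claim.
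\end{proof}

\begin{lem}\label{lem:particle}
Assume (H2--3). Then $K=\prod_{s\geq1}(1+2\delta_s)$ is finite and, for all $l\in\bbN_0$ and $N\in\bbN$,
$$
d(\eta^{l,N},\eta^l)\leq\frac{K\kappa_l}{\sqrt N}.
$$
\end{lem}

\begin{proof}
The product converges because $\sum_s\delta_s<\infty$ by (H2). Put $e_l=d(\eta^{l,N},\eta^l)$. The particles at level $0$ are i.i.d.\ with law $\eta^0$, so $e_0\leq N^{-1/2}$. Let $l\geq1$ and $\|f\|_\infty\leq1$. Invariance gives $\eta^l(f)=\eta^l(M^lf)$, and therefore
$$
[\eta^{l,N}-\eta^l](f)
=\big\{\eta^{l,N}(f)-\Psi^l(\eta^{l-1,N})(M^lf)\big\}
+[\Psi^l(\eta^{l-1,N})-\eta^l](M^lf).
$$
Given the earlier levels, the first term is an average of $N$ independent centered variables of variance at most $1$. Its $L_2$ norm is thus at most $N^{-1/2}$.

The second term is unchanged if a constant is subtracted from $M^lf$. Fix $v\in\sX$ and replace $M^lf$ by $\tilde f=M^lf-\rho M^lf(v)$. By (H3), each $M^l(u,\cdot)-\rho M^l(v,\cdot)$ is a nonnegative measure of mass $1-\rho$, so $\|\tilde f\|_\infty\leq1-\rho$. Lemma \ref{lem:reweight}, applied to the pair $(\tilde f,0)$, now yields
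$$
e_l\leq N^{-1/2}+(1-\rho)(1+2\delta_l)\,e_{l-1}.
$$
Since $\kappa_0=1$ and $\kappa_l=1+(1-\rho)\kappa_{l-1}$, induction gives $e_l\leq N^{-1/2}\kappa_l\prod_{s=1}^l(1+2\delta_s)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{apss}
{\sc Agapiou}, S., {\sc Papaspiliopoulos}, O., {\sc Sanz-Alonso}, D. \& {\sc Stuart}, A. M.~(2017).
Importance sampling: intrinsic dimension and computational cost.
\emph{Statist. Sci.}, {\bf 32}, 405--431.

\bibitem{sergios}
{\sc Agapiou}, S., {\sc Roberts}, G. O. \& {\sc Vollmer}, S. J.~(2018).
Unbiased Monte Carlo: posterior estimation for intractable/infinite-dimensional models.
\emph{Bernoulli}, {\bf 24}, 1726--1786.

\bibitem{beskos}
{\sc Beskos}, A., {\sc Jasra}, A., {\sc Law}, K. J. H., {\sc Tempone}, R. \& {\sc Zhou}, Y.~(2017).
Multilevel sequential Monte Carlo samplers.
\emph{Stoch. Proc. Appl.}, {\bf 127}, 1417--1440.

\bibitem{crisan}
{\sc Crisan}, D. \& {\sc Doucet}, A.~(2002).
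A survey of convergence results on particle filtering methods for practitioners.
\emph{IEEE Trans. Signal Process.}, {\bf 50}, 736--746.

\bibitem{delm}
{\sc Del Moral}, P.~(2004).
\emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}.
Springer: New York.

\bibitem{djlz}
{\sc Del Moral}, P., {\sc Jasra}, A., {\sc Law}, K. J. H. \& {\sc Zhou}, Y.~(2016).
Multilevel sequential Monte Carlo samplers for normalizing constants.
arXiv:1603.01136.

\bibitem{heng}
{\sc Heng}, J., {\sc Jasra}, A., {\sc Law}, K. J. H. \& {\sc Tarakanov}, A.~(2021).
On unbiased estimation for discretized models.
arXiv:2102.12230.

\bibitem{jll}
{\sc Jasra}, A., {\sc Law}, K. J. H. \& {\sc Lu}, D.~(2020).
Unbiased estimation of the gradient of the log-likelihood in inverse problems.
arXiv:2003.04896. (Our citations follow the numbering of the March 2020 preprint.)

\bibitem{survey}
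{\sc Jasra}, A., {\sc Law}, K. J. H., {\sc Tarakanov}, A. \& {\sc Yu}, F.~(2021).
Randomized multilevel Monte Carlo for embarrassingly parallel inference.
arXiv:2107.01913.

\bibitem{ubpf}
{\sc Jasra}, A., {\sc Law}, K. J. H. \& {\sc Yu}, F.~(2020).
Unbiased filtering of a class of partially observed diffusions.
arXiv:2002.03747.

\bibitem{lsz}
{\sc Law}, K. J. H., {\sc Stuart}, A. M. \& {\sc Zygalakis}, K. C.~(2015).
\emph{Data Assimilation: A Mathematical Introduction}.
Springer. arXiv:1506.07825.

\bibitem{liang}
{\sc Liang}, X., {\sc Yang}, S., {\sc Cotter}, S. L. \& {\sc Law}, K. J. H.~(2022).
A randomized multi-index sequential Monte Carlo method.
arXiv:2210.15390.

\bibitem{mcl}
{\sc McLeish}, D.~(2011).
A general method for debiasing a Monte Carlo estimator.
\emph{Monte Carlo Meth. Appl.}, {\bf 17}, 301--315.

\bibitem{rvh}
{\sc Rebeschini}, P. \& {\sc van Handel}, R.~(2015).
Can local particle filters beat the curse of dimensionality?
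\emph{Ann. Appl. Probab.}, {\bf 25}, 2809--2866.

\bibitem{rhee}
{\sc Rhee}, C. H. \& {\sc Glynn}, P.~(2015).
Unbiased estimation with square root convergence for SDE models.
\emph{Op. Res.}, {\bf 63}, 1026--1043.

\bibitem{vihola}
{\sc Vihola}, M.~(2018).
Unbiased estimators and multilevel Monte Carlo.
\emph{Op. Res.}, {\bf 66}, 448--462.

\end{thebibliography}
\end{document}
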